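# Backward-Consistent Diffusion Sampling Can Be No Better Than Guessing on Darcy Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function Space Backward-Consistent Sampling (FunBCS) solves PDE inverse problems by optimizing the input of a diffusion denoiser. Pan et al. prove that it selects the correct one of two equally likely fields under a linear forward map, and they report their largest gains on the nonlinear Darcy problem. We study how far this guarantee extends. We keep the two-mode prior, the exact denoiser and noiseless data, with noise levels fixed in advance and a start centered at the prior mean.

First, we find the best failure probability over all schedules with $N$ noise levels, for gradient flow on any nondegenerate smooth misfit. Its infimum is either zero or of exact order $(\sqrt{\log N}/N)^{\alpha}$, with an explicit exponent $\alpha\ge0$. Second, for the exact Darcy solver and any generic set of at least two sensors, we construct two binary permeability fields on a sufficiently fine grid. The data distinguish these fields. Yet, whichever is true, FunBCS succeeds with probability at most $\frac12+\varepsilon$, for every number of noise levels and every budget of gradient flow or of Adam restarted at each level. The constant $\frac12$ is optimal. When gradient flow is run to convergence and the initial noise is high enough, FunBCS returns the *other* field with probability at least $1-\varepsilon$.

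## 1 Introduction

Diffusion models are widely used as priors for recovering a PDE coefficient from a few values of the solution [HYWP24, Yao+25, Lin+26]. Many solvers repeat three operations: they denoise the current state, fit the measurements, and add fresh noise. Backward-consistent samplers fit the measurements by changing the *input* of the denoiser, so that every reconstruction is a denoiser output [Alk+25].

Pan et al. [Pan+26] develop this approach for PDEs under the name FunBCS. Their analysis uses a prior on two fields and a linear Poisson operator. Their Theorem 1 shows that gradient flow on the input reaches the true field from every starting point. Their Propositions 4 and 5 address how to spread the optimization effort across noise levels. Their strongest experiments concern Darcy flow, which they interpret through this theory.

The Darcy solution depends nonlinearly on the permeability, so the misfit between two modes may have local minima. A local minimum does not by itself defeat the sampler. Each renoising step offers another chance to change modes, and both the noise levels and the optimization budgets can be tuned. This leads to the following question:

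> *With a nonlinear PDE and a two-mode prior, how reliable can input space optimization be made by the best choice of schedule?*

**Contributions.** We answer this question for the exact denoiser and noiseless data. The noise levels are arbitrary but fixed in advance, and the start is centered at the prior mean.

- **The optimal failure rate.** For gradient flow on a smooth misfit with finitely many critical points, none at the prior mean, we prove matching upper and lower bounds over all schedules (Theorem 1). The rate depends only on the sign of the slope at the prior mean and on where descent from the wrong mode stops.
- **Universality of Darcy flow.** For generic sensors and fine enough grids, the exact measurements along a segment between two binary fields can approximate any $C^1$ curve, up to translation and scale (Theorem 2).
- **A tight lower bound for the whole sampler.** With two or more generic sensors, we construct identifiable Darcy instances on which no schedule beats guessing by more than $\varepsilon$ (Theorem 3). With $m$ sensors and white diffusion noise, a product prior lowers the success probability to at most $(\frac12+\varepsilon)^{\lfloor m/2\rfloor}$ (Corollary 1).
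- **Simple examples.** Small exponents already occur for a six-cell medium in one dimension, and for one small disc with two possible positions (Section 5).

## 2 Background

**Darcy flow.** Let $\Omega=(0,1)^2$. A vector $\mathbf a\in\mathbb R^n$ with positive entries defines a permeability that is constant on each cell of a uniform grid. The pressure $u$ solves
$$-\nabla\cdot(a\nabla u)=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .\tag{1}$$
The forward map is $\mathcal A(\mathbf a)=(u(y_1),\dots,u(y_m))$, for distinct sensors $y_j\in\Omega$.

Fix $0<a_{\rm lo}<a_{\rm hi}$, and call a field *binary* if it takes no other values. The benchmark in [Pan+26] uses (1) with the values $3$ and $12$. Let $u_0$ be the solution for $a\equiv1$. We call the sensors *generic* if $\nabla u_0(y_j)\neq0$ for all $j$. Since $u_0$ is real analytic and nonconstant, sensors drawn uniformly from $\Omega$ are generic almost surely.

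**Two-mode priors.** Following [Pan+26], the prior is $\frac12\delta_{\mathbf a_-}+\frac12\delta_{\mathbf a_+}$, and the diffusion noise is $\mathcal N(0,\sigma^2K)$ with $K$ positive definite. Write $\mathbf a_\pm=\bar{\mathbf a}\pm\mathbf e$. We rescale $K$ so that $\mathbf e^\top K^{-1}\mathbf e=1$, which only fixes the unit of $\sigma$. By Bayes' rule [Pan+26, Lemma 4], the exact denoiser is
$$D(\mathbf v,\sigma)=\bar{\mathbf a}+\mathbf e\tanh\theta,\qquad \theta=\mathbf e^\top K^{-1}(\mathbf v-\bar{\mathbf a})/\sigma^2 .\tag{2}$$
Its range is the open segment between the modes. Along this segment the misfit is
$$\ell(x)=\tfrac12\|\mathcal A(\bar{\mathbf a}+x\mathbf e)-\mathbf u_{\rm obs}\|^2,\qquad x\in[-1,1].$$

**The sampler.** Fix noise levels $\sigma_1,\dots,\sigma_N>0$, indexed in the order of use. They need not decrease. Set $\hat{\mathbf a}_0=\bar{\mathbf a}$, which is the initialization of [Pan+26] for centered data. At level $k$, FunBCS does the following:

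1. Draw $\mathbf v=\hat{\mathbf a}_{k-1}+\sigma_k\boldsymbol\xi_k$, with fresh noise $\boldsymbol\xi_k\sim\mathcal N(0,K)$.
2. Update $\mathbf v$ by running an optimizer on $\frac12\|\mathcal A(D(\mathbf v,\sigma_k))-\mathbf u_{\rm obs}\|^2$.
3. Set $\hat{\mathbf a}_k=D(\mathbf v,\sigma_k)$.

The sampler *succeeds* if $\hat{\mathbf a}_N$ is strictly closer to the true mode than to the other one.

For gradient flow, the budget at level $k$ is a time $s_k\in[0,\infty]$. The value $s_k=\infty$ means that we take the limit of the denoiser output. A budget may depend on everything seen so far, so every scheduling function of [Pan+26] is allowed.

**Earlier work.** Failures of diffusion solvers on multimodal priors have been demonstrated in [BF26], and for a two-atom prior with a quadratic operator in [Koc+26]. Those demonstrations use particular schedules. Our bounds hold for all schedules at once. Appendix A gives further comparisons.

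## 3 Analysis of Input Space Optimization with a Nonlinear Forward Map

In this section $\mathcal A$ is any forward map, possibly a surrogate, and the truth is $\mathbf a_+$. Thus $\mathbf u_{\rm obs}=\mathcal A(\mathbf a_+)$ and $\ell(1)=0$. Proofs are collected in Appendix C.

Write $\hat{\mathbf a}_k=\bar{\mathbf a}+X_k\mathbf e$, so that $X_0=0$. By (2), the optimizer at level $k$ starts from $x=\tanh\theta_k$, where
$$\theta_k=X_{k-1}/\sigma_k^2+Z_k/\sigma_k\tag{3}$$
and the $Z_k$ are independent standard normals. The gradient of the objective with respect to $\mathbf v$ is
$$\ell'(x)\,(1-x^2)\,\sigma_k^{-2}K^{-1}\mathbf e .\tag{4}$$
Gradient flow therefore moves $x$ according to
$$\dot x=-\sigma_k^{-4}\|K^{-1}\mathbf e\|^2(1-x^2)^2\,\ell'(x).\tag{5}$$
Define the optimal failure probability
$$p_N=\inf\ \mathbb P(X_N\le0),$$
where the infimum is over all $\sigma_1,\dots,\sigma_N$ and all rules for choosing the gradient flow budgets.

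**Theorem 1 (Optimal failure probability).** *Suppose that $\ell\in C^2[-1,1]$ has finitely many critical points and that $\ell'(0)\ne0$.*

*(a) If $\ell'(0)<0$, then $p_N=0$ for every $N\ge1$.*

*(b) If $\ell'(0)>0$, define $b\in(0,1]$ and $\alpha\ge0$ by*
$$-b=\inf\{x\in(-1,0]:\ell'(x)\ge0\},\qquad \alpha=b^{-2}-1 .$$
*There are constants $c,C>0$, depending only on $\ell$, such that for all $N\ge2$,*
$$c\left(\frac{\sqrt{\log N}}{N}\right)^{\alpha}\le p_N\le C\left(\frac{\sqrt{\log N}}{N}\right)^{\alpha}.$$
*In particular, $\inf_Np_N>0$ when $b=1$. When $b<1$, one decreasing noise sequence, with $s_k=\infty$, attains the upper bound for all $N$.*

**Remark 1.** The linear problem of [Pan+26] has $\ell\propto(1-x)^2$ and falls under (a). In case (b), $-b$ is where descent from just inside the wrong mode stops. Reaching the true mode from there takes a noise excursion of size about $b$, while leaving the true mode takes one of size about $1$. Annealing can exploit only this difference. The exponent does not involve the *values* of the misfit. If $\ell'(0)>0$ and the wrong mode is a local minimum, however shallow, the failure probability stays bounded away from zero.

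## 4 Lower Bounds for Darcy Flow

### 4.1 Darcy Flow Realizes Every Measurement Curve

To apply the scalar analysis, we need to know which misfits Darcy flow can produce. For disjoint sets $E_1,\dots,E_L\subset\Omega$ and $w\in[0,1]^L$, put
$$a_w=a_{\rm lo}+(a_{\rm hi}-a_{\rm lo})\sum_{i=1}^Lw_i\mathbf 1_{E_i}.$$

**Theorem 2 (Universality).** *Fix generic sensors and $\delta>0$. Let $\Gamma_1,\dots,\Gamma_L\in C^1([0,1];\mathbb R^m)$ satisfy $\Gamma_i(0)=0$. On every sufficiently fine grid, there are disjoint unions of cells $E_1,\dots,E_L$ and a scale $\lambda>0$ such that*
$$\Big\|\frac{\mathcal A(a_w)-\mathcal A(a_0)}{\lambda}-\sum_{i=1}^L\Gamma_i(w_i)\Big\|_{C^1([0,1]^L)}<\delta .$$

**Remark 2.** Each $E_i$ is a union of small pixelated ellipses. The aspect ratio of an ellipse determines how its response depends on $w_i$. Its position determines the direction of that response in $\mathbb R^m$. The construction works at every contrast $a_{\rm hi}/a_{\rm lo}>1$.

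### 4.2 No Schedule Beats Guessing

The implementation in [Pan+26] uses Adam, so we now allow discrete optimizers as well. Call an optimizer *admissible* if it is gradient flow, or if each of its steps has the form
$$\mathbf v\leftarrow\mathbf v-\Lambda\sum_jc_j\mathbf g_j .\tag{6}$$
Here $\Lambda$ is diagonal and nonnegative, $c_j\ge0$, and the $\mathbf g_j$ are gradients at the current and earlier iterates of the same noise level. Both $\Lambda$ and the $c_j$ may be chosen adaptively. This class contains gradient descent, heavy-ball momentum, sign descent and Adam, with any step sizes and with momentum restarted at each level.

**Theorem 3 (FunBCS can be no better than guessing).** *Fix $m\ge2$ generic sensors and $\varepsilon\in(0,\frac12)$. On every sufficiently fine grid there are binary fields $\mathbf a_\pm$ such that the following hold for the Darcy map, for every $K$, and for either choice of the true field.*

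*(i) The true field is the only point of the closed segment $[\mathbf a_-,\mathbf a_+]$ that matches the data.*

*(ii) For every $N$, all noise levels, every admissible optimizer and all budgets, FunBCS succeeds with probability at most $\frac12+\varepsilon$.*

*(iii) If $\sigma_1\ge1$ and gradient flow is run with $s_k=\infty$ at every level, then $\hat{\mathbf a}_N$ equals the wrong mode with probability at least $1-\varepsilon$.*

*If $\hat{\mathbf a}_0=\bar{\mathbf a}$ is replaced by any other fixed vector, then (ii) still holds on average over the two choices of the true field.*

**Remark 3.** With no optimization at all, $X_N$ is symmetric and the success probability is exactly $\frac12$. Hence the best schedule's success probability has infimum exactly $\frac12$ over identifiable two-mode Darcy instances. Part (iii) uses the same limit $s\to\infty$ as Theorem 1 of [Pan+26] and reaches the opposite conclusion. Its condition $\sigma_1\ge1$ says that the initial noise level is at least half the distance between the modes in the $K^{-1}$ norm.

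For two modes, one could repeat the data-free sampler and keep the output with the smallest misfit. The next result shows that independent repetition can require exponentially many runs.

**Corollary 1 (Chance-level recovery of many features).** *Fix $m\ge2L$ generic sensors, $\varepsilon\in(0,\frac12)$, and $K=I$. On every sufficiently fine grid there are sets $E_1,\dots,E_L$ with the following property. Take the uniform prior on the binary fields $a_w$, $w\in\{0,1\}^L$, with its exact denoiser and a start centered at its mean.*

*Each of these fields is determined by its data within the convex hull of the prior. For every true field, all noise levels, every admissible optimizer and all finite budgets, the number of sets $E_i$ on which the output is closer to the true value is stochastically dominated by $\mathrm{Binomial}(L,\frac12+\varepsilon)$. In particular, all $L$ sets are correct with probability at most $(\frac12+\varepsilon)^L$.*

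**Remark 4.** The obstruction comes from applying a nonlinear solver to a posterior mean, the mismatch known as the Jensen gap [Chu+23]. Suppose that $\mathcal A(D(\mathbf v,\sigma))$ is replaced by $\mathbb E[\mathcal A(\mathbf a)\mid\mathbf v]$. The two-mode misfit is then proportional to $(1-x)^2$, and (5) converges to the truth whenever $\mathcal A(\mathbf a_+)\neq\mathcal A(\mathbf a_-)$.

## 5 Examples

The fields in Theorem 3 are carefully designed. The slow rates of Theorem 1 also occur for much simpler fields.

**Six cells and one sensor.** Consider $-(au')'=1$ on $(0,1)$, with zero boundary values and one sensor at $\frac12$. Let $\mathbf a_+$ equal $3$ on $(\frac16,\frac56)$ and $12$ elsewhere. Let $\mathbf a_-$ have these two values exchanged.

Every field on the segment is symmetric about $\frac12$, so $a(y)u'(y)=\frac12-y$. The measurement $U(x)=\mathcal A(\bar{\mathbf a}+x\mathbf e)$ therefore satisfies
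$$72\,U(x)=\frac{8}{15-9x}+\frac{10}{15+9x}.$$
The right side equals $2$ at $x=-1$ and $\frac74$ at $x=1$, so the two measurements differ by about $14\%$.

The function $U$ is strictly convex, and $U(x)=U(1)$ exactly at $x=1$ and $x=-\frac{55}{63}$. Also $U(0)<U(1)$ and $U'(0)<0$. For the truth $\mathbf a_+$, it follows that $\ell'(0)>0$ and $b=\frac{55}{63}$. Theorem 1 gives
$$p_N\asymp\big(\sqrt{\log N}/N\big)^{944/3025},\qquad \tfrac{944}{3025}\approx0.31 .$$

**One displaced disc.** The next example is a Darcy counterpart of the two jump locations in [Pan+26].

**Proposition 1 (Small displacements give small exponents).** *Fix $m\ge1$ generic sensors. For almost every $z\in\Omega$ there are a unit vector $t$ and a constant $C$ with the following property. Let $\mathbf a_+$ and $\mathbf a_-$ equal $a_{\rm hi}$ on the cells inside a disc of radius $\rho$ centered at $z$ and at $z-\delta t$, respectively, and $a_{\rm lo}$ elsewhere. Take $\delta>0$ small enough, then $\rho$ small enough, then the grid fine enough. Then $\mathcal A(\mathbf a_+)\ne\mathcal A(\mathbf a_-)$, and for the truth $\mathbf a_+$, Theorem 1(b) applies with $0<\alpha\le C\delta$.*

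## 6 Conclusion

The two-mode guarantee for FunBCS depends on the linearity of the forward map. For a nondegenerate nonlinear misfit, Theorem 1 gives the exact order of what scheduling gradient flow can achieve. For Darcy flow with the exact solver, the worst case is as bad as possible: no fixed noise schedule, budget or admissible optimizer improves on ignoring the data by more than $\varepsilon$. A guarantee for Darcy flow must therefore restrict the prior or change the sampler.

## A Extended Related Work

### A.1 Diffusion Inverse Solvers

The two-mode model, and its reduction to a scalar flow in the linear case, come from [Pan+26]. Their Proposition 4 gives a lower bound on the optimization time at one low noise level. That obstacle disappears with a large enough budget, whereas our bounds allow unlimited budgets.

The closest nonlinear example we know is in [Koc+26]. It shows numerically that the output space method DAPS can commit early to the wrong one of two atoms. General lower bounds for diffusion sampling use high-dimensional priors, together with cryptographic assumptions [Gup+24] or inexact scores [XP26]. Our bounds concern one family of samplers, and they need only two modes and an exact denoiser.

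### A.2 Simulated Annealing

The consistency of annealing and its optimal polynomial failure rates are classical subjects [Haj88, Cat92]. The proof of Theorem 1 uses the familiar balance between rates of entering and leaving a well. Here those rates come from distances to the denoiser's decision boundary, rather than from energy barriers.

### A.3 Conductivity Problems

Local minima of least-squares objectives for elliptic coefficients have been observed numerically [Har21]. They have also been ruled out in a radial problem with two unknowns and two measurements [APPW25].

Lemma 3 is a version of the standard small-inclusion expansion [CMV98, AK07], which we prove in the form we need. Designing a microstructure to have a prescribed dependence on contrast is an idea from the theory of composites [Mil02]. Theorem 2 combines it with the fact that the sensitivities of interior sensors positively span $\mathbb R^m$.

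## B Limitations & Future Directions

Our lower bounds do not cover adaptively chosen noise levels, accept/reject steps, or momentum carried between levels. Theorem 1 concerns gradient flow only and omits the case $\ell'(0)=0$.

The Darcy results use the exact PDE solution. A neural surrogate trained on binary fields may behave differently between the modes. In Theorem 3 the measurement gap may be very small, and we do not quantify the grid size. None of our results contradicts the linear theorem or the benchmark results of [Pan+26]. It remains open how often these obstructions arise under the thresholded Gaussian prior used in that benchmark.

## C Proofs

Let $\bar\Phi(t)=\mathbb P(Z>t)$ for a standard normal $Z$. By (3),
$$\mathbb P(\theta_k\le t\mid\text{past})=\bar\Phi(X_{k-1}/\sigma_k-t\sigma_k).\tag{7}$$
Positive constants $c,C$ may change between occurrences. They never depend on the schedule or on $N$.

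### C.1 Helpful Lemmas

**Lemma 1 (Gaussian tails).** *For fixed $r>0$ and $h\in\mathbb R$, uniformly in $\sigma\in(0,1]$,*
$$\bar\Phi(r/\sigma+h\sigma)\asymp\sigma e^{-r^2/(2\sigma^2)}.$$
*For all $h\ge0$ and $\sigma>0$,*
$$\bar\Phi(1/\sigma+h\sigma)\le e^{-2h}\,\bar\Phi(1/\sigma-h\sigma).$$

*Proof.* In the first claim, the ratio of the two sides is continuous and positive on $(0,1]$. By Mills' ratio it tends to $e^{-rh}/(r\sqrt{2\pi})$ as $\sigma\to0$.

For the second claim, let $t\ge0$. The normal density at $1/\sigma+h\sigma+t$ is $e^{-2h-2h\sigma t}$ times its value at $1/\sigma-h\sigma+t$. Integrate over $t$. ∎

The next lemma bounds the total effect of a small bias repeated at arbitrarily many levels. Its proof charges the bias to the chance of changing sign, through a discrete analogue of Tanaka's formula.

**Lemma 2 (A small bias does not accumulate).** *Let $h\ge2$. Set $\Psi(t)=\tanh t$ for $t\le h$ and $\Psi(t)=1$ for $t>h$. Given $Y_0\in\mathbb R$ and $\sigma_1,\dots,\sigma_N>0$, define*
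$$Y_k=\Psi(Y_{k-1}/\sigma_k^2+Z_k/\sigma_k).$$
*There is an odd function $H_0$, depending only on the noise levels, such that*
$$\mathbb P(Y_N\ge0)\le\tfrac12+3e^{-h}+\tfrac12H_0(Y_0).$$

*Proof.* **Step 1: the unbiased chain.** Put $H_N=\operatorname{sign}$, and for $x\in\mathbb R$ define
$$H_{k-1}(x)=\mathbb E\,H_k\big(\tanh(x/\sigma_k^2+Z/\sigma_k)\big).$$
We claim that each $H_k$ is odd, nondecreasing, bounded by $1$, and concave on $[0,\infty)$.

This holds for $H_N$. If it holds for $H_k$, then it holds for $F(v)=H_k(\tanh(v/\sigma_k^2))$. Such an $F$ is a nonnegative mixture of $\operatorname{sign}(v)$ and the functions $\max(-r,\min(v,r))$ with $r>0$. The weights are $F(0+)$ and the measure $-F''$ on $(0,\infty)$.

After Gaussian smoothing, the derivatives of these functions are twice the $\mathcal N(0,\sigma_k^2)$ density and $\mathbb P(|x+\sigma_kZ|\le r)$, respectively. Both are nonnegative, even, and nonincreasing for $x\ge0$. Since $H_{k-1}(x)=\mathbb EF(x+\sigma_kZ)$, the claim follows. In particular,
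$$H_k(r)\ge rH_k(1)\qquad(0\le r\le1).\tag{8}$$

**Step 2: a supermartingale.** Let $\eta=5e^{-h}<1$ and $\psi_k=H_k-\eta|H_k|$. Fix $x\in[-1,1]$ and let $\theta=x/\sigma_k^2+Z/\sigma_k$. Its density has the form $Be^{xt}g(t)$, where $g(t)=e^{-\sigma_k^2t^2/2}$ and $B>0$ does not depend on $t$. Put
$$W=H_k(\tanh\theta),\qquad M=B\,H_k(1)\,g(h).$$
By (8) and $|x|\le1$, the positive and negative parts of $W$ satisfy
$$\mathbb EW_\pm\ge BH_k(1)\int_0^\infty\tanh(t)\,e^{-t}g(t)\,dt\ge M\tanh(1)\int_0^1te^{-t}\,dt\ge \frac M5 .$$
Here we used $\tanh(1)(1-2/e)>0.2$. Thus $\mathbb E|W|-|\mathbb EW|=2\min(\mathbb EW_+,\mathbb EW_-)\ge2M/5$. Since $\mathbb EW=H_{k-1}(x)$,
$$\mathbb E\,\psi_k(\tanh\theta)\le\psi_{k-1}(x)-2e^{-h}M .$$
On the other hand, (8) and $1-\tanh t\le2e^{-2t}$ give
$$\mathbb E\big[\psi_k(\Psi(\theta))-\psi_k(\tanh\theta)\big]\le BH_k(1)\int_h^\infty2e^{-2t}e^{t}g(t)\,dt\le2e^{-h}M .$$
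Adding the last two displays shows that $(\psi_k(Y_k))_{k\ge1}$ is a supermartingale.

**Step 3: the endpoints.** Almost surely $Y_N\ne0$, so $\mathbb E\psi_N(Y_N)=2\mathbb P(Y_N\ge0)-1-\eta$. By (8), $\psi_1(\Psi(t))\le H_1(\tanh t)+2e^{-2h}$ for all $t$. Hence $\mathbb E\psi_1(Y_1)\le H_0(Y_0)+2e^{-2h}$. The lemma follows because $\eta/2+e^{-2h}\le3e^{-h}$. ∎

For the Darcy arguments we may assume $a_{\rm lo}=1$, since scaling $a$ only scales $u$. Put $\kappa=a_{\rm hi}-1>0$. Let $G_j$ be the Dirichlet Green function of $-\Delta$ with pole $y_j$. For $z\in\Omega'=\Omega\setminus\{y_1,\dots,y_m\}$ and $\nu\in(0,1)$, define
$$S(z)=-\big(\nabla u_0(z)\cdot\nabla G_j(z)\big)_{j=1}^m,\qquad \varphi_\nu(w)=\frac{\kappa w}{1+\nu\kappa w}.$$

We use one classical fact [Mil02, AK07]. Place an ellipse of conductivity $k$ in a plane of conductivity $1$, and apply a uniform gradient $g$ along a principal axis. Let $r_\parallel$ and $r_\perp$ be the semi-axes along and across $g$. Then the gradient inside the ellipse is the constant
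$$\frac{g}{1+\nu(k-1)},\qquad \nu=\frac{r_\perp}{r_\parallel+r_\perp}.\tag{9}$$
The area of the ellipse and its depolarization factor $\nu\in(0,1)$ can be chosen independently.

**Lemma 3 (Small ellipses).** *Let $z_1,\dots,z_P\in\Omega'$ be distinct, with $\nabla u_0(z_p)\ne0$. Let $B_p$ be an ellipse centered at the origin, with a principal axis along $\nabla u_0(z_p)$ and factor $\nu_p$. Let $E_p$ be the union of the grid cells inside $z_p+\rho B_p$. For every $\delta>0$, if $\rho$ is small enough and the grid is then fine enough,*
$$\Big\|\rho^{-2}\big(\mathcal A(a_w)-\mathcal A(a_0)\big)-\sum_p|B_p|\,\varphi_{\nu_p}(w_p)\,S(z_p)\Big\|_{C^1([0,1]^P)}<\delta .$$
*Moreover, $w\mapsto\mathcal A(a_w)$ is real analytic near $[0,1]^P$.*

*Proof.* **Step 1: uniform bounds.** Let the $E_p$ be any disjoint measurable sets whose union $E$ lies in a fixed compact subset of $\Omega'$. The difference $\psi=u-u_0\in H^1_0(\Omega)$ satisfies
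$$\int a_w\nabla\psi\cdot\nabla\zeta=-\int(a_w-1)\nabla u_0\cdot\nabla\zeta\qquad\text{for all }\zeta\in H_0^1(\Omega).\tag{10}$$
It also satisfies $-\Delta\psi=\nabla\cdot((a_w-1)\nabla u)$, so
$$\psi(y_j)=-\int_E(a_w-1)\,\nabla u\cdot\nabla G_j .\tag{11}$$

Allow complex $w$ with $|w_p|<2$ and $\operatorname{Re}w_p>-1/(2\kappa)$. Then $\operatorname{Re}a_w\ge\frac12$. By Lax–Milgram, $\psi$ is holomorphic in $w$ and $\|\nabla\psi\|_{L^2}\le C|E|^{1/2}$. By (11), $|\psi(y_j)|\le C|E|$.

This proves analyticity. When $|E|=O(\rho^2)$, it also shows that the holomorphic functions $\rho^{-2}\psi(y_j)$ are uniformly bounded. By Vitali's theorem, their pointwise convergence on $[0,1]^P$ implies convergence in $C^1([0,1]^P)$. It therefore suffices to treat a fixed real $w$.

**Step 2: exact ellipses.** Take $E_p=z_p+\rho B_p$, and extend $\psi$ by zero. Fix $p$ and put $V_\rho(y)=\nabla\psi(z_p+\rho y)$. By Step 1, $V_\rho$ is bounded in $L^2(\mathbb R^2)$. It belongs to the $L^2$ closure $\mathcal V$ of the gradients of test functions.

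As $\rho\to0$, the other rescaled inclusions and the rescaled boundary leave every compact set. Hence, by (10), every weak limit $V\in\mathcal V$ satisfies
$$\int(1+\kappa w_p\mathbf 1_{B_p})V\cdot\nabla\zeta=-\kappa w_p\int_{B_p}\nabla u_0(z_p)\cdot\nabla\zeta\qquad\text{for all }\zeta\in C_c^\infty(\mathbb R^2).$$
This is the problem of one ellipse in a uniform field, and it has a unique solution in $\mathcal V$. By (9), $\nabla u(z_p+\rho\,\cdot)$ converges weakly in $L^2(B_p)$ to $\nabla u_0(z_p)/(1+\nu_p\kappa w_p)$. Substituting in (11) gives the stated limit.

**Step 3: grid cells.** Fix $\rho$ and refine the grid. The pixelated coefficients $\tilde a_w$ converge to $a_w$ boundedly and almost everywhere. Their solutions satisfy
$$\|\nabla(\tilde u-u)\|_{L^2}\le\|(\tilde a_w-a_w)\nabla u\|_{L^2}\to0.$$
The measurements converge by (11), and Step 1 again gives convergence in $C^1$. ∎

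**Lemma 4 (A curve that misleads for both endpoints).** *For every $\tau\in(0,1)$ there are $\Gamma\in C^1([-1,1];\mathbb R^2)$ and $c>0$ such that, for both $\omega=1$ and $\omega=-1$,*
$$\omega\,\langle\Gamma(x)-\Gamma(\omega),\Gamma'(x)\rangle>0\ \text{ whenever }\omega x\le\tau,\qquad \|\Gamma(x)-\Gamma(\omega)\|\ge c|x-\omega|\ \text{ for all }x.$$

*Proof.* Choose an odd $C^1$ function $\gamma_1$ with $\gamma_1(x)=-x$ on $[-\tau,\tau]$, $\gamma_1(1)=1$ and $\gamma_1'(1)=-1$. Put
$$\gamma_2(x)=1-\Big(\frac{(|x|-\tau)_+}{1-\tau}\Big)^2,\qquad \Gamma=(\gamma_1,R\gamma_2).$$
By symmetry it suffices to treat $\omega=1$. The inner product is then
$$(\gamma_1-1)\gamma_1'+R^2\gamma_2\gamma_2'.$$
On $[-1,\tau]$, the function $\gamma_2\gamma_2'$ is nonnegative and vanishes only on $\{-1\}\cup[-\tau,\tau]$. On that set the first term is positive: it equals $2$ at $-1$, and $1+x$ on $[-\tau,\tau]$. By compactness, the sum is positive on all of $[-1,\tau]$ when $R$ is large.

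The second inequality holds because $\Gamma'(1)\ne0$ and $\Gamma(x)\ne\Gamma(1)$ for $x<1$. ∎

### C.2 Proof of Theorem 1

**Part (a).** Choose $\delta\in(0,1)$ with $\ell'<0$ on $[-\delta,\delta]$, and take $s_1=\infty$. As $\sigma_1\to\infty$, we have $\theta_1\to0$ in probability, so $\mathbb P(X_1\ge\delta)\to1$. At later levels take $s_k=0$ and let $\sigma_k\to0$. By (7), $\mathbb P(X_N\ge\delta)\to1$.

**Part (b): removing high noise levels.** Since $\ell'(0)>0$, the flow (5) cannot cross $0$ from the left. Thus $\theta_k\le0$ implies $X_k\le0$.

Given a threshold $\sigma_*\in(0,1]$, let $j$ be the last index with $\sigma_j>\sigma_*$. Put $j=0$ if there is none. By (7), or by $X_0=0$,
$$\mathbb P(X_j\le0)\ge\bar\Phi(1/\sigma_*).\tag{12}$$
If $j=N$, this already gives the lower bound. In both lower-bound arguments below we may therefore assume $j<N$.

**Lower bound for $b<1$.** Take $\sigma_*=1$, $h=\operatorname{artanh}b$, and $r_k=\mathbb P(X_k\le-b)$. The point $-b$ is an equilibrium of (5). So $\theta_k\le-h$ implies $X_k\le-b$, whatever the budget. By (7) and (12),
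$$r_{j+1}\ge\bar\Phi(1)\bar\Phi(h).$$
Also by (7), $r_k\ge F_{\sigma_k}(r_{k-1})$, where
$$F_\sigma(r)=r\,\bar\Phi(h\sigma-b/\sigma)+(1-r)\,\bar\Phi(h\sigma+1/\sigma).$$
This function is nondecreasing in $r$.

Put $q=e^{-b^2/(2\sigma^2)}$, so that $e^{-1/(2\sigma^2)}=q^{1+\alpha}$. For $\sigma\le1$ and $r\le\frac12$, Lemma 1 gives
$$F_\sigma(r)\ge r-\sigma q\,(Cr-cq^\alpha).$$
The subtracted term is positive only when $q\le Cr^{1/\alpha}$. For small $r$, this forces $\sigma\le C/\sqrt{\log(1/r)}$. Hence there are constants $C_1,z_0>0$ such that
$$F_\sigma(r)\ge r\Big(1-\frac{C_1r^{1/\alpha}}{\sqrt{\log(1/r)}}\Big)\qquad\text{for all }0<r\le z_0,\ \sigma\le1.\tag{13}$$
Decrease $z_0$ so that $z_0\le\bar\Phi(1)\bar\Phi(h)$ and the bracket in (13) is at least $\frac12$.

Let $z_{i+1}$ be the right side of (13) at $r=z_i$. The sequence $z_i$ decreases. Monotonicity of $F_\sigma$ gives $r_{j+1+i}\ge z_i$ by induction, and so $r_N\ge z_N$.

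The increasing sequence $T_i=z_i^{-1/\alpha}$ satisfies
$$T_{i+1}\le T_i+C/\sqrt{\log T_i}.$$
Its increments are bounded, and they are at most $C/\sqrt{\log N}$ once $T_i\ge\sqrt N$. Therefore $T_N\le CN/\sqrt{\log N}$, and
$$\mathbb P(X_N\le0)\ge z_N\ge c\big(\sqrt{\log N}/N\big)^\alpha .$$

**Upper bound for $b<1$.** Take $s_k=\infty$. Since $\ell'<0$ on $(-1,-b)$ and $-b$ is an equilibrium, $X_k\ge-b$ for every $k$.

Since $\ell\ge0=\ell(1)$ and there are finitely many critical points, there is $h'$ with $\ell'<0$ on $(\tanh h',1)$. Thus $\theta_k>h'$ implies $X_k=1$.

Put $f_k=\mathbb P(X_k\ne1)$ and $q_k=e^{-b^2/(2\sigma_k^2)}$. For $\sigma_k\le1$, equation (7) and Lemma 1 give a constant $c_0>0$ with
$$\begin{aligned}f_k&\le\big(1-\bar\Phi(b/\sigma_k+h'\sigma_k)\big)f_{k-1}+\bar\Phi(1/\sigma_k-h'\sigma_k)\\&\le(1-c_0\sigma_kq_k)f_{k-1}+C\sigma_kq_k^{1+\alpha}.\end{aligned}$$
Define $\sigma_k$ by
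$$c_0\sigma_kq_k=\frac{\alpha+1}{k+k_0},$$
where $k_0\ge\alpha+1$ is large enough that $\sigma_k\le1$. This sequence decreases. It satisfies $\sigma_k^{-2}\le C\log(k+1)$, and hence $q_k\le C\sqrt{\log(k+1)}/k$.

We have
$$\prod_{i=k+1}^N\Big(1-\frac{\alpha+1}{i+k_0}\Big)\le\Big(\frac{k+k_0+1}{N+k_0+1}\Big)^{\alpha+1}.$$
Unrolling the recursion therefore gives
$$f_N\le CN^{-\alpha-1}\Big(1+\sum_{k=1}^N(\log(k+1))^{\alpha/2}\Big)\le C\big(\sqrt{\log N}/N\big)^\alpha .$$

**The case $b=1$.** The upper bound is trivial. For the lower bound, choose $\beta\in(0,1)$ with $\ell'>0$ on $(-1,-\beta]$. Define
$$\chi(x)=\frac{(-x-\beta)_+}{1-\beta}\in[0,1],\qquad x\in[-1,1].$$
The flow cannot decrease $\chi$, so $\chi(X_k)\ge\chi(\tanh\theta_k)$.

Put $C_2=4/(1-\beta)$, and choose $\sigma_*\le1$ with $C_2\bar\Phi(\beta/\sigma_*)\le\frac12$. For $\sigma\le\sigma_*$, write
$$\mu=\bar\Phi(1/\sigma),\qquad \theta=x/\sigma^2+Z/\sigma,\qquad J(x)=\mathbb E\chi(\tanh\theta).$$
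We bound $J$ from below in two ways.

First, let $\tanh h=(1+\beta)/2$. Then $\chi(\tanh\theta)\ge\frac12$ when $\theta\le-h$. By Lemma 1 there is $c_2\in(0,1]$ such that
$$J(x)\ge\tfrac12\bar\Phi(x/\sigma+h\sigma)\ge c_2\mu\qquad\text{for all }x\in[-1,1].\tag{14}$$

Second, let $x=-r$ with $r\in[\beta,1]$. For $t\ge0$, the density $f$ of $\theta$ satisfies $f(-t)\le e^{2t}f(t)$, and $1+\tanh(-t)\le2e^{-2t}$. Splitting at $\theta=0$ gives
$$\mathbb E(1+\tanh\theta)\le4\,\mathbb P(\theta>0)=4\bar\Phi(r/\sigma).$$
Now $1-\chi(y)\le(1+y)/(1-\beta)$ for all $y\in[-1,1]$. Also $r=\chi(x)+(1-\chi(x))\beta$, and $\bar\Phi$ is convex on $[0,\infty)$. Therefore
$$1-J(x)\le C_2\bar\Phi(r/\sigma)\le C_2\mu\,\chi(x)+\tfrac12(1-\chi(x)).$$

Use this bound for $x\le-\beta$, and (14) for $x>-\beta$. Since $c_2\mu\le\frac12$, in both cases
$$J(x)\ge\big(1-(C_2+c_2)\mu\big)\chi(x)+c_2\mu .$$
Here $(C_2+c_2)\mu\le1$. Consequently, for $k>j$,
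$$\mathbb E\chi(X_k)\ge\min\Big\{\mathbb E\chi(X_{k-1}),\ \frac{c_2}{C_2+c_2}\Big\}.$$
Finally, (12) and the first inequality in (14) give $\mathbb E\chi(X_{j+1})\ge\frac12\bar\Phi(1/\sigma_*)\bar\Phi(h)$. Hence $\mathbb P(X_N\le0)\ge\mathbb E\chi(X_N)\ge c$. ∎

### C.3 Proof of Theorem 2

**Step 1: the vectors $S(z)$ positively span $\mathbb R^m$.** Suppose not. Then the convex cone they generate lies in a half-space, so some $\mathbf c\ne0$ satisfies $\mathbf c\cdot S(z)\le0$ on $\Omega'$.

Choose $j$ with $c_j\ne0$, and put $z=y_j+t\nabla u_0(y_j)$. Near $y_j$, the function $G_j(z)+\frac1{2\pi}\log|z-y_j|$ is smooth. Since $\nabla u_0(y_j)\neq0$,
$$S_j(z)=\frac1{2\pi t}+O(1)\qquad\text{as }t\to0 .$$
The other coordinates of $S$ stay bounded. Taking $t$ small with the sign of $c_j$ gives a contradiction.

**Step 2: the functions $\varphi_\nu$ span a dense subspace of $\{f\in C^1[0,1]:f(0)=0\}$.** Suppose that a continuous linear functional annihilates every $\varphi_\nu$. For $0<\nu<\min(1,1/\kappa)$, the series
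$$\varphi_\nu(w)=\sum_{r\ge1}(-\nu)^{r-1}\kappa^rw^r$$
converges in $C^1[0,1]$. Comparing powers of $\nu$ shows that the functional annihilates every $w^r$ with $r\ge1$. These monomials span a dense subspace, so the functional is zero. The claim follows from Hahn–Banach.

**Step 3: assembly.** By Step 2, each $\Gamma_i$ is approximated in $C^1$ by a finite sum $\sum_\nu\varphi_\nu\mathbf c_\nu$, with $\mathbf c_\nu\in\mathbb R^m$. By Step 1, this sum can be written as $\sum_p A_p\varphi_{\nu_p}S(z_p)$, with $A_p>0$ and $S(z_p)\ne0$. In particular, $\nabla u_0(z_p)\neq0$.

Since $S$ is continuous, an arbitrarily small perturbation makes the centers distinct across all $i$. Choose ellipses with areas $A_p$ and factors $\nu_p$, and apply Lemma 3. Let $E_i$ be the union of the pixelated ellipses used for $\Gamma_i$, and give all of them the parameter $w_i$. This proves the theorem with $\lambda=\rho^2$. ∎

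### C.4 Proof of Theorem 3 and Corollary 1

**Construction.** Choose $h\ge2$ with $3e^{-h}\le\varepsilon$. Put $\tau=\tanh h$, and take $\Gamma$ from Lemma 4. For Theorem 3, let $L=1$.

Apply Theorem 2 with $\Gamma_i(w)=\Gamma(2w-1)-\Gamma(-1)$, placed in sensor coordinates $2i-1$ and $2i$. Put $x_i=2w_i-1$. Then $a_w=\bar{\mathbf a}+\sum_ix_i\mathbf e_i$, where the vectors $\mathbf e_i$ have disjoint supports. The modes correspond to $x=\omega\in\{\pm1\}^L$.

Let $\ell_\omega(x)$ be the misfit when $\omega$ is true. If $\delta$ in Theorem 2 is small enough, then for all $\omega$ and $i$,
$$\omega_i\,\partial_i\ell_\omega(x)>0\qquad\text{for all }x\in[-1,1]^L\text{ with }\omega_ix_i\le\tau .\tag{15}$$
Indeed, Lemma 4 gives these inequalities for the limiting map. They are finitely many strict inequalities on compact sets, so they survive a small $C^1$ perturbation.

The limiting map also separates $x$ from $\omega$ by at least $c\|x-\omega\|$. The approximation error has an arbitrarily small Lipschitz constant. Hence $\ell_\omega(x)>0$ for $x\ne\omega$. This proves (i), and the identifiability claim in Corollary 1.

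**Part (ii).** Suppose that the truth is $\mathbf a_+$. The other case follows by changing the signs of $X_k$ and $Z_k$. We claim that every admissible optimizer satisfies
$$\theta_k\le h\quad\Longrightarrow\quad X_k\le\tanh\theta_k .\tag{16}$$
For gradient flow this follows from (5) and (15).

For the steps (6), argue by induction. While all iterates have $\theta\le h$, equations (4) and (15) show that all gradients are positive multiples of $\boldsymbol\phi=K^{-1}\mathbf e$. The next step then changes $\theta$ by a nonpositive multiple of $\boldsymbol\phi^\top\Lambda\boldsymbol\phi\ge0$. So $\theta$ does not increase, which proves (16).

Thus $X_k\le\Psi(\theta_k)$. Drive the chain of Lemma 2 with the same $Z_k$, starting from $Y_0=X_0$. Since $\Psi$ is nondecreasing, $X_k\le Y_k$ for all $k$. Since $H_0(0)=0$, the success probability is at most $\frac12+3e^{-h}\le\frac12+\varepsilon$.

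For another fixed start, (3) holds with $X_0=\mathbf e^\top K^{-1}(\hat{\mathbf a}_0-\bar{\mathbf a})$. The bounds for the two truths then contain the terms $\frac12H_0(X_0)$ and $\frac12H_0(-X_0)$. These cancel in the average.

**Part (iii).** Again let the truth be $\mathbf a_+$. With $s_k=\infty$, equations (5) and (15) show that $\theta_k\le h$ implies $X_k=-1$.

Put $f_k=\mathbb P(X_k\ne-1)$. Since $\sigma_1\ge1$ and $h\ge2$, we have $f_1\le\bar\Phi(h)\le e^{-h}$. For $k\ge2$, put $\mu_k=\bar\Phi(1/\sigma_k-h\sigma_k)$. By (7) and Lemma 1,
$$f_k\le(1-\mu_k)f_{k-1}+\bar\Phi(1/\sigma_k+h\sigma_k)\le(1-\mu_k)f_{k-1}+\mu_ke^{-2h}.$$
By induction, $f_N\le e^{-h}\le\varepsilon$.

**Corollary 1.** Since $K=I$ and the $\mathbf e_i$ are orthogonal, the posterior factorizes:
$$D(\mathbf v,\sigma)=\bar{\mathbf a}+\sum_i\mathbf e_i\tanh\big(\mathbf e_i^\top(\mathbf v-\bar{\mathbf a})/\sigma^2\big).$$
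Coordinate $i$ obeys (3) with noise levels $\sigma_k/\|\mathbf e_i\|$. The normals that drive different coordinates are independent.

On the cells of $E_i$, the gradient equals $\partial_i\ell_\omega(x)(1-x_i^2)\mathbf e_i/\sigma^2$. Because $\Lambda$ is diagonal, the proof of (16) applies to each $\omega_ix_i$ separately, whatever the other coordinates do.

Hence the variables $\omega_iX_{N,i}$ are bounded above, pathwise, by the endpoints of $L$ independent chains from Lemma 2, each started at $0$. Each endpoint is positive with probability at most $\frac12+\varepsilon$. This gives the binomial domination. ∎

### C.5 Proof of Proposition 1

The function $\|S\|^2$ is real analytic on the connected set $\Omega'$. It is unbounded by Step 1 of Appendix C.3, so its gradient is nonzero almost everywhere. Fix such a point $z$, and let $t$ be the unit vector along that gradient.

Put $S=S(z)$ and $\Delta=S(z)-S(z-\delta t)$. Then $S\ne0$, $\|\Delta\|=O(\delta)$, and $\langle S,\Delta\rangle=\mu\delta+O(\delta^2)$ for some $\mu>0$.

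Apply Lemma 3 to the two discs, with parameters $w$ and $1-w$, where $w=(1+x)/2$. Write $\varphi=\varphi_{1/2}$. Up to a positive factor, the limiting measurement curve is
$$\Gamma(w)=\varphi(w)S+\varphi(1-w)(S-\Delta).$$

Let $q(w)=\varphi(w)+\varphi(1-w)-\varphi(1)$. Since $\varphi$ is strictly concave with $\varphi(0)=0$,
$$q(0)=0,\qquad q'(0)>0,\qquad q(\tfrac12)>0,\qquad q'(\tfrac12)=0 .$$
We have $\Gamma(w)-\Gamma(1)=q(w)S-\varphi(1-w)\Delta$. The derivative of the limiting misfit is therefore
$$F(w)=q(w)q'(w)\|S\|^2+\big(q(w)\varphi'(1-w)-q'(w)\varphi(1-w)\big)\mu\delta+O(\delta^2),$$
uniformly in $w$. For a large constant $C_0$ and all small $\delta$, this gives
$$F(0)<0,\qquad F(C_0\delta)>0,\qquad F(\tfrac12)>0 .$$
Also $\Gamma(0)-\Gamma(1)=-\varphi(1)\Delta\ne0$.

By Lemma 3, these four strict conditions hold for the actual measurements once $\rho$ is small and the grid is fine. The actual misfit is analytic and nonconstant, so it has finitely many critical points. Thus $\ell'(0)>0$ and $1-2C_0\delta\le b<1$. It follows that $0<\alpha\le C\delta$. ∎
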